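# Necessary and Sufficient Conditions for the Solvability of Generalized Quasivariational Inclusions under All Acyclic Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problems of Tuan and Sach, a quasivariational inclusion for $x\in K$ is coupled with a condition $z\in B(z,x)$ on its parameter $z\in E$, where $K$ and $E$ are convex sets in locally convex Hausdorff spaces. Under their compactness and continuity assumptions, we determine exactly when there is a solution for every compact map $B$ that is acyclic over the rationals. If $E$ has infinite dimension, or even dimension at least 4, the condition is that the solution set of the uncoupled inclusion spans every polytope of $E$ in rational Čech cohomology. For compact $E$ of odd dimension at least 5, a cup square enters the criterion. For compact $E$ of dimension at most 3, it suffices to test single-valued maps $B$. The necessity proofs rest on an explicit acyclic map of degree $1/m$ in $\mathbb R^4$. We give applications to systems and to the decision problem for semialgebraic data.

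## 1. Introduction

Throughout, $X,Y,Z$ are real locally convex Hausdorff spaces, and $K\subset X$, $E\subset Z$ are nonempty convex sets. For maps $A:K\to2^K$, $B:E\times K\to2^E$ and $C,F:E\times K\times K\to2^Y$ with nonempty values, Tuan and Sach [24] studied two problems.

Problem $(P_1)$: Find $(z_0,x_0)$ with $z_0\in B(z_0,x_0)$, $x_0\in A(x_0)$ and
$$F(z_0,x_0,x)\subset C(z_0,x_0,x_0)\quad\text{for every }x\in A(x_0).$$

Problem $(P_2)$: Find $(z_0,x_0)$ with $z_0\in B(z_0,x_0)$, $x_0\in A(x_0)$ and
$$F(z_0,x_0,x_0)\subset C(z_0,x_0,x)\quad\text{for every }x\in A(x_0).$$

Their regularity assumption, which we keep, is

**(H)** $A$ is compact and continuous with closed values, $F$ is lower semicontinuous, and $C$ has a closed graph.

Fix $j\in\{1,2\}$ and put
$$T_1(z,\xi)=\{x\in A(\xi):F(z,\xi,\xi')\subset C(z,\xi,x)\ \ \forall\xi'\in A(\xi)\},$$
$$T_2(z,\xi)=\{x\in A(\xi):F(z,\xi,x)\subset C(z,\xi,\xi')\ \ \forall\xi'\in A(\xi)\}.$$
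We call $(P_j)$ *acyclically solvable* if it has a solution for every compact acyclic map $B$. As in [24], acyclicity refers to rational coefficients, and $B$ may depend on $z$. The main result of [24] says that $(P_j)$ is acyclically solvable if (H) holds and all the sets $T_j(z,\xi)$ are nonempty and acyclic. It contains existence theorems of [4, 12, 23], and it is derived from Park's form [17] of the Eilenberg–Montgomery theorem [5].

This paper finds the exact hypothesis for that conclusion. It is expressed through the solution set of the uncoupled inclusion,
$$\Sigma=\{(z,x)\in E\times K:x\in T_j(z,x)\}.\tag{1.1}$$
Under (H), the answer depends on the dimension of $E$.

(a) If $\dim E$ is infinite, or even and at least 4, then $(P_j)$ is acyclically solvable if and only if, over each polytope of $E$, the projection of $\Sigma$ is nonzero on the top relative rational cohomology of the polytope (Theorem 3.3).

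(b) If $E$ is compact of finite dimension $n\ge4$, let $\widehat\Sigma$ be obtained by attaching $\Sigma$ to $\partial E$ along the projection. Then $(P_j)$ is acyclically solvable if and only if every $u\in H^{n-1}(\widehat\Sigma;\mathbb Q)$ with $u^2=0$ vanishes on $\partial E$ (Theorem 3.1).

(c) If $E$ is compact of dimension 1, 2 or 3, then $(P_j)$ is acyclically solvable if and only if it is solvable for every continuous single-valued $B$ (Theorem 4.1).

Noncompact finite-dimensional sets $E$ reduce to compact ones (Remark 2). The dimension restrictions cannot be removed: the equivalence in (a) fails in every other dimension $n\ge2$, and the one in (c) fails for every $n\ge4$ (Example 4.1).

Two consequences deserve mention. First, in the dimensions of (a), inclusions that are acyclically solvable one at a time can always be solved as a system (Corollary 3.1). Second, for semialgebraic data on cubes, acyclic solvability is decidable for even $n\ge4$, undecidable for $n=3$, and equivalent to Hilbert's tenth problem over $\mathbb Q$ for odd $n\ge5$ (Theorem 4.2).

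Homological conditions on a projection have long been used as *sufficient* conditions; see O'Neill [16], Mertens [15] and Saveliev [18], and [2] for a recent application of acyclic maps to generalized games. Closest to our condition is the spanning property of Simon, Spież and Toruńczyk [20, 21], whose term we borrow. Our Theorem 3.2 adapts their intersection theorem [21, Theorem 1], proved modulo 2 on compact manifolds, to rational coefficients and locally convex spaces. For single-valued $B$, the exact condition is the classical one for universal maps [8]. The encoding of Diophantine equations in Sec. 4 is due to Čadek et al. [3], and Franek and Krčál [7] applied it to robust solvability of equations.

What is new here, to our knowledge, is the *necessity* in (a) and (b). It requires an acyclic map that avoids a given set, even when no map with contractible values can avoid it. Removing torsion by means of rationally acyclic fibres is a known idea in dimension theory [13], but here the fibres must lie in the prescribed set $E$. Lemma 3.1 achieves this in dimension 4, the lowest possible.

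## 2. Preliminaries

We write $H^*$ for Čech cohomology of compact Hausdorff pairs, with rational coefficients unless others are shown. We use its continuity, its invariance under relative homeomorphisms (excision), and the identity $H^*(\,\cdot\,;\mathbb Q)=H^*(\,\cdot\,;\mathbb Z)\otimes\mathbb Q$; see [22].

For a commutative ring $R$, a nonempty compact space is *$R$-acyclic* if its reduced cohomology with coefficients in $R$ vanishes. A set-valued map is $R$-acyclic if it is upper semicontinuous (usc) with $R$-acyclic values. "Acyclic" means $\mathbb Q$-acyclic, which agrees with the homological definition in [24]. A map is *compact* if its image lies in a compact subset of its target.

A *cell* is a nonempty compact convex set $\Delta$ of finite dimension. Its relative interior and boundary are $\Delta^\circ$ and $\partial\Delta$. Given a nonempty compact set $L\subset K$ and a neighborhood $U$ of $0$, there are a polytope $\Delta\subset K$ and a continuous map
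$$r:L\to\Delta^\circ\quad\text{with}\quad r(y)-y\in U\ \text{ for all }y\in L.\tag{2.1}$$
To obtain $r$, compose a Schauder projection with a homothety close to the identity.

A *graph over $E$* is a closed subset $\Sigma$ of $E\times K$ that lies in $E\times L$ for some compact $L\subset K$. Graphs over $K$ are defined symmetrically. Under (H), the map $T_j$ is compact and has a closed graph by [24, Lemma 3.1], so the set (1.1) is a graph over $E$.

We say that $B$ *avoids* $\Sigma$ if $z\notin B(z,x)$ for all $(z,x)\in\Sigma$. A graph is *acyclically solvable* if no compact acyclic map $B:E\times K\to2^E$ avoids it. For the set (1.1), this is the acyclic solvability of $(P_j)$.

Let $\pi$ be the projection to $E$, and put $\Sigma_S=\Sigma\cap\pi^{-1}(S)$. A graph $\Sigma$ *spans* a cell $\Delta\subset E$ of dimension $n$ if
$$\pi^*:H^n(\Delta,\partial\Delta)\to H^n(\Sigma_\Delta,\Sigma_{\partial\Delta})$$
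is nonzero. It is *spanning over $E$* if it spans every polytope contained in $E$.

Let $\widehat\Sigma_\Delta$ be the quotient of $\Sigma_\Delta\sqcup\partial\Delta$ in which $(z,x)\in\Sigma_{\partial\Delta}$ is identified with $z$. If $\delta\ge0$ is continuous on $\Delta$ and vanishes exactly on $\partial\Delta$, this space is the compact set
$$\widehat\Sigma_\Delta=\{(z,\delta(z)x):(z,x)\in\Sigma_\Delta\}\cup(\partial\Delta\times\{0\}).\tag{2.2}$$
When $\Delta=E$ we write $\widehat\Sigma$. Excision identifies $H^*(\widehat\Sigma_\Delta,\partial\Delta)$ with $H^*(\Sigma_\Delta,\Sigma_{\partial\Delta})$. Comparing the exact sequences of $(\widehat\Sigma_\Delta,\partial\Delta)$ and $(\Delta,\partial\Delta)$, we obtain for $n\ge2$:
$$\Sigma\text{ spans }\Delta\iff H^{n-1}(\widehat\Sigma_\Delta)\to H^{n-1}(\partial\Delta)\text{ is zero.}\tag{2.3}$$

We need the following facts on compact metric absolute neighborhood retracts (ANRs) [10]. A continuous map from a compact subset of a completely regular space into an ANR extends to a neighborhood. Whether such a map extends over a compact Hausdorff ambient space depends only on its homotopy class. The mapping cylinder of a map between spheres is an ANR.

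We also quote four theorems.

**Theorem 2.1** (Vietoris–Begle [22]). *Let $p:G\to W$ be a continuous surjection of compact Hausdorff spaces with $R$-acyclic fibres. For each closed $W_0\subset W$, the map $p^*:H^*(W,W_0;R)\to H^*(G,p^{-1}(W_0);R)$ is an isomorphism.*

**Theorem 2.2** (see [6, 19]). *Let $W$ be compact Hausdorff, let $\nu\ge2$, and let $u\in H^\nu(W)$ satisfy $u^2=0$. Then $u=h^*\sigma$ for some continuous $h:W\to S^\nu$ and some $\sigma\in H^\nu(S^\nu)$.*

This is the usual description of the rational sphere. The class $u$ is represented by a map to $K(\mathbb Q,\nu)$ [11]. The rational sphere is $K(\mathbb Q,\nu)$ for odd $\nu$, and it is the homotopy fibre of the squaring map $K(\mathbb Q,\nu)\to K(\mathbb Q,2\nu)$ for even $\nu$. So the representing map lifts to it. The rational sphere is also a mapping telescope of $\nu$-spheres. By compactness, the lift lies in a finite part of the telescope, which is homotopy equivalent to $S^\nu$.

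**Theorem 2.3** (duality [22, Chap. 6]). *For a closed subset $S$ of an $N$-dimensional cell $\Delta$, there are isomorphisms*
$$H^{N-k}(S,S\cap\partial\Delta)\cong H_k^{\rm sing}(\Delta^\circ,\Delta^\circ\setminus S;\mathbb Q),$$
*natural with respect to inclusions of closed subsets.*

**Theorem 2.4** (obstruction theory [9]). *Let $(W,W_0)$ be a pair of finite-dimensional compact metric spaces with $H^*(W,W_0;\mathbb Z)=0$. Then every continuous map from $W_0$ to a sphere extends over $W$.*

## 3. Solvability Criteria

Our first lemma shows that an acyclic map can undo a map of spheres of any positive degree. Let $\Pi_m$ be the space obtained by attaching a disc to a circle by $w\mapsto w^m$. Its reduced integral homology is $\mathbb Z/m$ in degree one and zero otherwise, so it is acyclic. The space $\Pi_2$ is the real projective plane.

**Lemma 3.1.** *Let $n\ge4$ and $m\ge1$. There are a continuous map $d:S^{n-1}\to S^{n-1}$ of degree $m$, a continuous map $s:S^{n-1}\to\mathbb R^n\setminus\{0\}$ of degree $1$, and an acyclic map $\varphi:S^{n-1}\to2^{\mathbb R^n\setminus\{0\}}$ such that*
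$$s(v)\in\varphi(d(v))\quad\text{for all }v\in S^{n-1}.\tag{3.1}$$
*Each value of $\varphi$ is a point or a copy of $\Pi_m$.*

*Proof.* First let $n=4$. Let $\mathbb D\subset\mathbb C$ be the closed unit disc, and identify $S^3$ with the boundary of $\mathbb D^2$. On $\mathbb D^2$ define
$$d(\beta,w)=(\beta,w^m),\qquad s(\beta,w)=\Big(\beta w^m-\tfrac12,\ (1-|w|)w+1-|\beta|\Big).$$
The map $d$ restricts to a self-map of $S^3$ of degree $m$.

We find the zeros of $s$. At a zero we have $\beta w^m=\frac12$, so $w\ne0$. Also $|w|\neq1$, since otherwise the second coordinate would give $|\beta|=1$ and hence $|\beta w^m|=1$. The equation $(1-|w|)w=|\beta|-1$ now shows that $w=-r$ with $0<r<1$, and that $|\beta|=1-r+r^2<1$. Thus the zeros of $s$ correspond to the roots in $(0,1)$ of
$$\chi(r)=1-r+r^2-\tfrac12r^{-m}.$$
We have $\chi(0+)=-\infty$, $\chi(1)=\frac12$ and
$$\chi'(r)=2r-1+\tfrac m2r^{-m-1}\ge2r-1+\tfrac1{2r}>0.$$
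So $s$ has exactly one zero, and it is interior to $\mathbb D^2$.

Near this zero, use the coordinates $(\zeta,r,\alpha)$ given by $\zeta=\beta w^m$ and $w=-re^{i\alpha}$. Then
$$s=\big(\zeta-\tfrac12,\ -r(1-r)e^{i\alpha}+1-|\zeta|r^{-m}\big).$$
At the zero, the real Jacobian matrix is block triangular. Its diagonal blocks are the identity and $\operatorname{diag}(\chi'(r),-r(1-r))$, so it is nonsingular. Hence $s:S^3\to\mathbb R^4\setminus\{0\}$ has degree $\pm1$.

For $(\beta,c)\in S^3$ put
$$\varphi(\beta,c)=\begin{cases}\{(\beta c-\frac12,\ 1-|\beta|)\},&|\beta|<1,\\[2pt]\{s(\beta,w):w\in\mathbb D\},&|\beta|=1.\end{cases}$$
If $(\beta,w)\in S^3$ and $|\beta|<1$, then $|w|=1$. This gives (3.1) in the first case, and (3.1) is immediate in the second. Consequently the graph of $\varphi$ is the union of the compact sets
$$\{(d(v),s(v)):v\in S^3\}\quad\text{and}\quad\{((\beta,c),s(\beta,w)):|\beta|=1,\ c,w\in\mathbb D\}.$$
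So $\varphi$ is usc. Its values lie in $s(S^3)$ and therefore omit $0$.

For $|\beta|=1$, the map $w\mapsto s(\beta,w)=(\beta w^m-\frac12,(1-|w|)w)$ identifies distinct points $w,w'$ exactly when $|w|=|w'|=1$ and $w^m=w'^m$. Its image is thus a copy of $\Pi_m$. Composing $s$ and $\varphi$ with a reflection if necessary settles the case $n=4$.

For $n>4$, return to the round sphere $S^3$. Write the points of $S^{n-1}$ as $(tv,y)$, where $v\in S^3$, $y\in\mathbb R^{n-4}$, $|y|\le1$ and $t=(1-|y|^2)^{1/2}$. Send such a point to
$$(t\,d(v),y),\qquad(t\,s(v),y),\qquad t\varphi(v)\times\{y\},$$
respectively. The first two maps are iterated suspensions, so their degrees are $m$ and $1$. The third has a compact graph, omits $0$, has values of the stated form, and satisfies (3.1). ∎

*Remark 1.* By (3.1), the degree of $\varphi$, defined through Theorem 2.1, is $1/m$.

**Lemma 3.2.** *Let $\Sigma$ be a graph over $E$ and let $\Delta\subset E$ be a cell of dimension $n\ge4$. Suppose that a continuous map $h:\widehat\Sigma_\Delta\to S^{n-1}$ has degree $\pm m\neq0$ on $\partial\Delta$. Then some acyclic map $B:E\times K\to2^\Delta$ avoids $\Sigma$. Each value of $B$ is a point, a copy of $\Pi_m$, or $\Delta$ itself.*

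*Proof.* Identify $\Delta$ with the Euclidean unit ball by a homeomorphism. After a reflection, the degree is $m\ge1$. Take $d,s,\varphi$ from Lemma 3.1.

Let $M$ be the mapping cylinder of $d$. Its points are $[v,t]$, with $[v,1]$ identified with $d(v)$ in the base sphere. By Hopf's degree theorem, there is a homotopy $\eta$ in $\mathbb R^n\setminus\{0\}$ with $\eta(v,0)=v$ and $\eta(v,1)=s(v)$. Define $\psi$ on $M$ by
$$\psi([v,t])=\{\eta(v,t)\}\ \text{ for }t<1,\qquad\psi=\varphi\ \text{ on the base.}$$
By (3.1), the graph of $\psi$ is the union of the graph of $\varphi$ and the compact set $\{([v,t],\eta(v,t)):v\in S^{n-1},\ 0\le t\le1\}$. Hence $\psi$ is acyclic, and its values omit $0$.

Regard $h$ as a map into the base of $M$. Its restriction to $\partial\Delta$ is homotopic to $d$, and so it is homotopic in $M$ to $v\mapsto[v,0]$. The latter map therefore extends over $\widehat\Sigma_\Delta$. Composing with the quotient map, we get a continuous $g:\Sigma_\Delta\to M$ such that
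$$\psi(g(z,x))=\{z\}\quad\text{whenever }|z|=1.\tag{3.2}$$
Put $\kappa(z,x)=(z,g(z,x))$. For $\varepsilon>0$ let
$$O_\varepsilon=\{(z,\mu)\in\Delta\times M:|z-\varepsilon y|<1\ \text{ for all }y\in\psi(\mu)\}.$$
These sets are open, because $\psi$ has a compact graph. They increase as $\varepsilon$ decreases, by convexity of the ball. Each point $\kappa(z,x)$ belongs to one of them: use the boundedness of $\psi$ if $|z|<1$, and (3.2) if $|z|=1$. By compactness, $\kappa(\Sigma_\Delta)\subset O_\varepsilon$ for a single $\varepsilon$.

Since $\Delta\times M$ is an ANR, $\kappa$ extends to a continuous map $(\kappa_1,\kappa_2):U\to O_\varepsilon$ on an open neighborhood $U$ of $\Sigma_\Delta$ in $E\times K$. Set
$$B(z,x)=\begin{cases}\kappa_1(z,x)-\varepsilon\psi(\kappa_2(z,x)),&(z,x)\in U,\\ \Delta,&(z,x)\notin U.\end{cases}$$
All values lie in $\Delta$ and have the stated form. The map is usc on the open set $U$. It is also usc at the remaining points, where its value contains all other values.

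Suppose that $(z,x)\in\Sigma$ and $z\in B(z,x)$. Then $z\in\Delta$, so $(z,x)\in\Sigma_\Delta$ and $\kappa_1(z,x)=z$. It follows that $0\in\psi(g(z,x))$, which is impossible. ∎

**Lemma 3.3.** *Let $E$ be a cell of dimension $n\ge1$. Let a usc map $B:E\times K\to2^E$ with nonempty compact values avoid a graph $\Sigma$ over $E$. Then there are a compact set $\widehat G\subset\mathbb R^n\times X\times\mathbb R^n$ containing a copy of $\partial E$, a retraction $\rho:\widehat G\to\partial E$, and a continuous surjection $p:\widehat G\to\widehat\Sigma$ that is the identity on $\partial E$. Each fibre of $p$ is a point or is homeomorphic to a value of $B$.*

*Proof.* Identify $E$ with the unit ball and take $\delta(z)=1-|z|$ in (2.2). The set
$$G=\{(z,x,y):(z,x)\in\Sigma,\ y\in B(z,x)\}$$
is compact. Put
$$\widehat G=\{(z,\delta(z)x,\delta(z)y):(z,x,y)\in G\}\cup(\partial E\times\{0\}\times\{0\}),$$
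and let $p$ delete the last coordinate. Its fibres are as stated.

On $G$ we have $z\ne y$. Define $\rho(z,x,y)=z+t(z-y)$, where $t$ is the larger root of $|z+t(z-y)|^2=1$. This map is continuous and equals $z$ when $|z|=1$. Together with the identity of $\partial E$, it descends to the quotient $\widehat G$ of $G\sqcup\partial E$. ∎

**Theorem 3.1.** *Let $E$ be a cell of dimension $n\ge4$, and let $\Sigma$ be a graph over $E$, for instance the set (1.1) under (H). The following are equivalent.*

(i) *$\Sigma$ is acyclically solvable.*

(ii) *Every continuous map $\widehat\Sigma\to S^{n-1}$ has degree zero on $\partial E$.*

(iii) *Every $u\in H^{n-1}(\widehat\Sigma)$ with $u^2=0$ vanishes on $\partial E$.*

*For even $n$, these conditions hold if and only if $\Sigma$ spans $E$.*

*Proof.* Lemma 3.2 gives (i)⇒(ii), and Theorem 2.2 gives (ii)⇒(iii).

Suppose that an acyclic map avoids $\Sigma$, and take $p,\rho$ from Lemma 3.3. By Theorem 2.1, $p^*$ is an isomorphism of rings. Let $\sigma$ generate $H^{n-1}(\partial E)$, and put $u=(p^*)^{-1}\rho^*\sigma$. Then $u^2=0$, because $\sigma^2=0$. Moreover, $u$ restricts to $\sigma$ on $\partial E$, because $p$ and $\rho$ are the identity there. This proves (iii)⇒(i).

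For even $n$, every rational class of degree $n-1$ has square zero. The last assertion then follows from (2.3). ∎

*Remark 2.* Let $E$ be any convex set of finite dimension $n$. Then $\Sigma$ is acyclically solvable if and only if $\Sigma_\Delta$ is acyclically solvable over $\Delta$ for every $n$-dimensional cell $\Delta\subset E$. Indeed, each compact map $B$ takes its values in such a cell. Conversely, an acyclic map $\Delta\times K\to2^\Delta$ extends to $E\times K$ through a retraction of $E$ onto $\Delta$.

To treat infinite-dimensional $E$, we first show that fixed point sets of acyclic maps are spanning.

**Lemma 3.4.** *Let $B:E\times K\to2^E$ be compact and $\Bbbk$-acyclic for some field $\Bbbk$. Then*
$$\Theta=\{(z,x)\in E\times K:z\in B(z,x)\}\tag{3.3}$$
*is a spanning graph over $K$.*

*Proof.* The set $\Theta$ is closed and lies in $L\times K$, where $L\subset E$ is a compact set containing the image of $B$. Let $R=\mathbb Q$ if $\Bbbk$ has characteristic zero. In characteristic $\ell>0$, let $R=\mathbb Z/\ell^i$ with $i\ge1$ arbitrary. In either case $B$ is $R$-acyclic; for $\mathbb Z/\ell^i$ this follows by induction on $i$ from the coefficient exact sequence.

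Fix a polytope $\Delta\subset K$ of dimension $n$. We claim that no nonzero $c\in H^n(\Delta,\partial\Delta;R)$ pulls back to zero on $(\Theta_\Delta,\Theta_{\partial\Delta})$. Suppose that one does. By continuity, it pulls back to zero on $(N,N\cap(L\times\partial\Delta))$ for some closed neighborhood $N$ of $\Theta_\Delta$ in $L\times\Delta$. There is a neighborhood $U$ of $0$ in $Z$ such that
$$(z,x)\in E\times\Delta,\quad y\in B(z,x),\quad z-y\in U\quad\Longrightarrow\quad(y,x)\in N.\tag{3.4}$$
Otherwise, since $L\times\Delta$ is compact and $B$ has a closed graph, a net of points outside $N$ would converge to a point of $\Theta_\Delta$.

By (2.1), choose a polytope $\Gamma\subset E$, of dimension $k$ say, and a continuous $r:L\to\Gamma^\circ$ with $r(y)-y\in U$. Put
$$G=\{(z,x,y)\in\Gamma\times\Delta\times L:y\in B(z,x)\}.$$
Let $G_0,G_1,G_2$ be the subsets of $G$ where $z=r(y)$, $z\in\partial\Gamma$ and $x\in\partial\Delta$, respectively. Let $a\in H^k(G,G_1;R)$ be the pullback of a generator of $H^k(\Gamma,\partial\Gamma;R)$, and let $b\in H^n(G,G_2;R)$ be the pullback of $c$. Theorem 2.1, applied to $G\to\Gamma\times\Delta$, gives $a\smile b\neq0$.

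By (3.4), the map $(z,x,y)\mapsto(y,x)$ sends $G_0$ into $N$. So $b$ vanishes on $(G_0,G_0\cap G_2)$, and hence on $(G',G'\cap G_2)$ for some closed neighborhood $G'$ of $G_0$.

Let $G''$ be the closure of $G\setminus G'$. On $G''$ we can push $z$ to $\partial\Gamma$ along the ray from the interior point $r(y)$ through $z$. This homotopy is stationary on $G''\cap G_1$. Thus $a$ vanishes on $(G'',G''\cap G_1)$.

By excision and exactness, $a$ comes from $H^k(G,G''\cup G_1;R)$ and $b$ comes from $H^n(G,G'\cup G_2;R)$. Since $G'\cup G''=G$, their product is zero. This contradiction proves the claim.

In characteristic zero the proof is finished. In characteristic $\ell$, the claim for all $i$ shows that the pullback of the integral generator of $H^n(\Delta,\partial\Delta;\mathbb Z)$ has infinite order. It is therefore nonzero over $\mathbb Q$. ∎

For a product $\prod_{i\in I}K_i$, we write $K^i=\prod_{l\neq i}K_l$ and $x=(x_i,x^i)$.

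**Theorem 3.2.** *Let $K_i$, $i\in I$, be nonempty convex sets in locally convex Hausdorff spaces. For each $i$, let $\Sigma_i\subset K_i\times K^i$ be a spanning graph over $K^i$. Then $\bigcap_{i\in I}\Sigma_i\neq\emptyset$.*

*Proof.* Choose nonempty compact sets $L_i\subset K_i$ with $\Sigma_i\subset L_i\times K^i$.

Assume first that $I$ is finite. Given neighborhoods $U_i$ of zero, take $r_i:L_i\to\Delta_i^\circ$ as in (2.1). Put $\Delta=\prod\Delta_i$, $n_i=\dim\Delta_i$, $N=\sum n_i$ and $\Gamma_i=\operatorname{co}r_i(L_i)\subset\Delta_i^\circ$. Consider the compact sets
$$S_i=\{(r_i(y),x^i):x^i\in\Delta^i,\ (y,x^i)\in\Sigma_i\}\ \subset\ D_i=\Gamma_i\times\Delta^i.$$
We have $H^{N-n_i}(D_i,D_i\cap\partial\Delta)\cong H^{N-n_i}(\Delta^i,\partial\Delta^i)\cong\mathbb Q$. This group restricts injectively to $(S_i,S_i\cap\partial\Delta)$, because $\Sigma_i$ spans $\Delta^i$ and its projection to $\Delta^i$ factors through $S_i$. By Theorem 2.3 and passage to dual spaces, the map
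$$H_{\rm sing}^{n_i}(\Delta^\circ,\Delta^\circ\setminus S_i)\to H_{\rm sing}^{n_i}(\Delta^\circ,\Delta^\circ\setminus D_i)\cong\mathbb Q$$
is onto. Choose a class $a_i$ that is sent to a generator.

By the Künneth formula, the product of these generators is nonzero in $H^N_{\rm sing}(\Delta^\circ,\Delta^\circ\setminus\prod\Gamma_i)$. It is the image of
$$\prod_i a_i\in H^N_{\rm sing}\Big(\Delta^\circ,\Delta^\circ\setminus\bigcap_iS_i\Big).$$
Hence $\bigcap S_i$ contains a point $x$. Thus there are $y_i\in L_i$ with $x_i-y_i\in U_i$ and $(y_i,x^i)\in\Sigma_i$.

Let the $U_i$ shrink, and pass to a subnet along which $(y_i)_{i\in I}$ converges in $\prod L_i$. Every $(y_i,x^i)$ has the same limit, and this limit lies in all the closed sets $\Sigma_i$.

For arbitrary $I$ and a finite $J\subset I$, freeze the coordinates $l\notin J$ at points of $L_l$. The finite case gives a point of $\prod_I L_l$ in $\bigcap_{i\in J}\Sigma_i$. Compactness of $\prod_IL_l$ completes the proof. ∎

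**Theorem 3.3.** *Let $\dim E$ be infinite, or even and at least $4$. A graph $\Sigma$ over $E$ is acyclically solvable if and only if it is spanning over $E$. In particular, under (H), Problem $(P_j)$ has a solution for every compact acyclic map $B$ if and only if the set (1.1) is spanning over $E$.*

*If $\Sigma$ is not spanning, it is avoided by an acyclic map whose values lie in one polytope of $E$.*

*Proof.* Let $\Sigma$ be spanning and let $B$ be compact and acyclic. By Lemma 3.4 and Theorem 3.2, $\Sigma$ meets the set (3.3). This direction does not use the assumption on $\dim E$.

For the converse, we first show that if $\Sigma$ fails to span a facet $\Delta'$ of an $n$-dimensional polytope $\Delta\subset E$, then it fails to span $\Delta$. Let $\Lambda$ be the union of the other facets. Since $\Delta$ and $\Lambda$ are contractible, excision and the coboundary give isomorphisms
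$$H^{n-1}(\Delta',\partial\Delta')\cong H^{n-1}(\partial\Delta,\Lambda)\cong H^n(\Delta,\partial\Delta).$$
Under $\pi^*$ they are compatible with the maps
$$H^{n-1}(\Sigma_{\Delta'},\Sigma_{\partial\Delta'})\cong H^{n-1}(\Sigma_{\partial\Delta},\Sigma_\Lambda)\to H^n(\Sigma_\Delta,\Sigma_{\partial\Delta}).$$
So $\pi^*=0$ for $\Delta'$ implies $\pi^*=0$ for $\Delta$.

Now start with a polytope that $\Sigma$ does not span. Repeatedly form a pyramid over the current polytope, with apex in $E$ outside its affine hull. By the assumption on $\dim E$, we reach a polytope $\Delta\subset E$ of even dimension $n\ge4$ that $\Sigma$ does not span.

By (2.3), some $u\in H^{n-1}(\widehat\Sigma_\Delta)$ is nonzero on $\partial\Delta$. Its degree is odd, so $u^2=0$. Theorem 2.2 gives a map $\widehat\Sigma_\Delta\to S^{n-1}$ of nonzero degree on $\partial\Delta$. Lemma 3.2 then gives an acyclic map into $\Delta$ that avoids $\Sigma$. ∎

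In the dimensions of Theorem 3.3, an existence theorem valid for all acyclic $B$ thus extends to systems, however it was proved.

**Corollary 3.1.** *For each $i\in I$, consider a problem of type $(P_1)$ or $(P_2)$ satisfying (H), with $K_i$ in place of $K$ and $K^i$ in place of $E$. Assume that each problem is acyclically solvable, and that each $\dim K^i$ is infinite, or even and at least $4$. Then there is $x\in\prod K_i$ such that, for every $i$, the point $x_i$ solves the $i$-th uncoupled inclusion with parameter $x^i$.*

*Proof.* The solution sets are spanning by Theorem 3.3, so they have a common point by Theorem 3.2. ∎

The assumption on $B$ in [24, Theorem 3.1] has an exact form as well.

**Corollary 3.2.** *Let $\dim K$ be infinite, or even and at least $4$, and let $B$ be compact with a closed graph. The following are equivalent.*

(i) *Problem $(P_1)$ has a solution for all $Y,A,F,C$ that satisfy (H) and have nonempty acyclic sets $T_1(z,\xi)$.*

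(ii) *The set (3.3) is spanning over $K$.*

*Proof.* For data as in (i), the map $T_1$ is compact and acyclic. By Lemma 3.4 with $E$ and $K$ exchanged, the set (1.1) is spanning over $E$. So (ii) implies (i) by Theorem 3.2.

If (ii) fails, Theorem 3.3 with $E$ and $K$ exchanged gives a polytope $\Delta\subset K$ and an acyclic map $T:E\times K\to2^\Delta$ with $x\notin T(z,x)$ on the set (3.3). Take $Y=\mathbb R$, $A\equiv\Delta$ and $F\equiv\{0\}$. Let $C(z,\xi,x)=\mathbb R$ if $x\in T(z,\xi)$, and $C(z,\xi,x)=\{1\}$ otherwise. Then (H) holds and $T_1=T$, but $(P_1)$ has no solution. ∎

**Corollary 3.3.** *Assume (H), with no restriction on dimensions, and let $\Bbbk,\Bbbk'$ be any two fields. If all the sets $T_j(z,\xi)$ are nonempty and $\Bbbk$-acyclic, and $B$ is compact and $\Bbbk'$-acyclic, then $(P_j)$ has a solution.*

*Proof.* Apply Lemma 3.4 to $T_j$ and to $B$, and then apply Theorem 3.2. ∎

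Here the product $B\times T_j$ used in [24] need not be acyclic over any field. For example, one of its values may be the product of a dyadic and a triadic solenoid.

## 4. Special Cases

We first compare acyclic maps with $\mathbb Z$-acyclic maps, which include usc maps with compact convex or compact contractible values. The equivalence of (ii) and (iii) below is classical [8].

**Theorem 4.1.** *Let $E$ be a cell of dimension $n\ge1$ and let $\Sigma$ be a graph over $E$. The following are equivalent.*

(i) *No $\mathbb Z$-acyclic map $B:E\times K\to2^E$ avoids $\Sigma$.*

(ii) *No continuous single-valued map $B:E\times K\to E$ avoids $\Sigma$.*

(iii) *$\partial E$ is not a retract of $\widehat\Sigma$.*

*If $n\le3$, these conditions are equivalent to the acyclic solvability of $\Sigma$.*

*Proof.* Clearly (i) implies (ii).

Identify $E$ with the unit ball. A retraction of $\widehat\Sigma$ onto $\partial E$ gives a continuous $\rho:\Sigma\to\partial E$ with $\rho(z,x)=z$ for $|z|=1$. The map $-\rho$ extends from the compact set $\Sigma$ to a continuous map $E\times K\to E$, and this extension avoids $\Sigma$. So (ii) implies (iii).

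Now let a $\mathbb Z$-acyclic map $B$ avoid $\Sigma$. Then the closed set (3.3) is disjoint from the compact set $\Sigma$. For a sufficiently fine map $r$ as in (2.1), it is also disjoint from
$$\Sigma'=\{(z,r(x)):(z,x)\in\Sigma\}.$$
The induced map $\widehat\Sigma\to\widehat{\Sigma'}$ is the identity on $\partial E$, so it suffices to retract $\widehat{\Sigma'}$ onto $\partial E$.

Apply Lemma 3.3 to $\Sigma'$. The spaces $\widehat G$ and $\widehat{\Sigma'}$ lie in finite-dimensional vector spaces, so the mapping cylinder $W$ of $p$ is a finite-dimensional compact metric space. Theorem 2.1 gives $H^*(W,\widehat G;\mathbb Z)=0$. By Theorem 2.4, $\rho$ extends over $W$. The extension restricts to a map $h:\widehat{\Sigma'}\to\partial E$ with $h\circ p$ homotopic to $\rho$. Thus $h|_{\partial E}$ is homotopic to the identity, and so the identity extends to a retraction. This proves that (iii) implies (i).

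Finally, let $L\subset\mathbb R^3$ be compact. The groups $H^0(L;\mathbb Z)$ and $H^1(L;\mathbb Z)$ are torsion-free, as for every compact space. By Alexander duality, $H^2(L;\mathbb Z)$ is free and the higher groups vanish. So $L$ is acyclic if and only if it is $\mathbb Z$-acyclic, which gives the last assertion. ∎

The differences between our criteria already occur in parametric minimization problems whose minimizer is unique for all parameters but one.

**Lemma 4.1.** *Let $E=[-1,1]^n$ with $n\ge2$, and let $K=[-1,1]^k$. Let $W\subset K$ be compact and $g:\partial E\to W$ continuous. There are data satisfying (H), semialgebraic if $W$ and $g$ are, with the following properties.*

(i) *Problem $(P_j)$ is solvable for every $\mathbb Z$-acyclic $B$ if and only if no continuous $h:W\to\partial E$ has $\deg(h\circ g)=1$.*

(ii) *For $n\ge4$, Problem $(P_j)$ is acyclically solvable if and only if $g^*u=0$ for all $u\in H^{n-1}(W)$ with $u^2=0$.*

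(iii) *The set (1.1) spans $E$ if and only if $g^*u=0$ for all $u\in H^{n-1}(W)$.*

*Proof.* Put
$$\Sigma=\{(tv,g(v)):v\in\partial E,\ 0\le t\le1\}\cup(\{0\}\times W),\qquad f(z,x)=\operatorname{dist}((z,x),\Sigma).$$
Take $Y=\mathbb R$, $A\equiv K$ and $F(z,\xi,x)=\{f(z,x)\}$. Let $C=F+\mathbb R_+$ if $j=1$, and $C=F-\mathbb R_+$ if $j=2$. Then (H) holds, and $T_j(z,\xi)$ is the set of minimizers of $f(z,\cdot)$. The minimum is zero for every $z$, so the set (1.1) equals $\Sigma$.

The space $\widehat\Sigma\cong\Sigma$ is the mapping cylinder of $g$. It deformation retracts to $W$, and the inclusion of $\partial E$ corresponds to $g$. The three assertions follow from Theorem 4.1, Theorem 3.1 and (2.3), respectively. ∎

By a *semialgebraic instance of dimension $n$* we mean data satisfying (H), with $E=[-1,1]^n$, $K$ a cube $[-1,1]^k$ and $Y$ a Euclidean space, where the graphs of $A,F,C$ are given by Boolean combinations of polynomial inequalities with integer coefficients. The dimensions of $K$ and $Y$ are part of the input.

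**Theorem 4.2.** *Fix $n\ge3$. The question whether a semialgebraic instance of dimension $n$ is acyclically solvable is*

(i) *decidable, if $n$ is even;*

(ii) *Turing equivalent to deciding whether a polynomial in several variables with integer coefficients has a rational zero, if $n$ is odd and $n\ge5$;*

(iii) *undecidable, if $n=3$.*

*Proof.* Take $\delta(z)=\prod(1-z_i^2)$ in (2.2). Quantifier elimination and the triangulation algorithm [1] produce a finite simplicial pair homeomorphic to $(\widehat\Sigma,\partial E)$. From it we compute the rational cohomology, the cup product and the restriction to $\partial E$.

For even $n$, the criterion of Theorem 3.1 is then a question of linear algebra. This proves (i). For odd $n\ge5$, acyclic solvability fails exactly when
$$u^2=0,\qquad u|_{\partial E}=\sigma$$
has a solution, where $\sigma$ is a fixed generator of $H^{n-1}(\partial E)$. This is a finite system of polynomial equations over $\mathbb Q$, and summing squares turns it into one equation. This gives one reduction in (ii).

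For the other reduction and for (iii), we use the construction of [3]. Start with a polynomial equation with integer coefficients. Introducing unknowns for monomials and homogenizing, we obtain integral quadratic forms
$$q_l(t)=\sum_{0\le i\le i'\le a}c^{\,l}_{ii'}\,t_it_{i'}\qquad(l=1,\dots,b).$$
The equation has a rational (resp. integer) solution exactly when these forms have a common rational (resp. integer) zero with $t_0=1$.

Let $\nu=n-1$ be even. Take a wedge of $\nu$-spheres with inclusions $\iota_0,\dots,\iota_a$. For each $l$, attach a $2\nu$-cell along the sum of Whitehead products $\sum c^{\,l}_{ii'}[\iota_i,\iota_{i'}]$. Call the result $W$, and let $g=\iota_0$. As in [3], one can compute a finite simplicial model of $W$ together with a piecewise linear representative of $g$. We realize this model in a cube and apply Lemma 4.1.

For an integer vector $t$, the map from the wedge to $S^\nu$ with degrees $t_0,\dots,t_a$ sends the $l$-th attaching class to $q_l(t)[\iota,\iota]$, where $\iota$ is the identity of $S^\nu$. Since $\nu$ is even, $[\iota,\iota]$ has Hopf invariant $\pm2$, and in particular infinite order. This has two consequences.

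First, the map extends over $W$ exactly when all $q_l(t)$ vanish.

Second, the class $u_t\in H^\nu(W)\cong\mathbb Q^{a+1}$ with coordinates $t$ has a square whose value on the $l$-th top cell is $\pm2q_l(t)$. By homogeneity, this holds for all rational $t$.

For odd $n\ge5$, Lemma 4.1(ii) now shows that acyclic solvability fails exactly when the original equation has a rational solution. This completes (ii). For $n=3$, Theorem 4.1 and Lemma 4.1(i) show that it fails exactly when the equation has an integer solution. Matiyasevich's theorem [14] gives (iii). ∎

Our last example shows that the dimension assumptions of Theorems 3.1, 3.3 and 4.1 are needed.

*Example 4.1.* (a) In Lemma 4.1, let $W$ be an $(n-1)$-sphere and let $g$ have degree 2. No composite $h\circ g$ has degree 1. So for every $n\ge2$ the problem has a solution for every $\mathbb Z$-acyclic $B$, and in particular for every usc $B$ with compact contractible values. However, $\Sigma$ does not span the cube $E$.

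For $n=2,3$, the problem is acyclically solvable by Theorem 4.1. For $n\ge4$ it is not: Lemma 3.2 gives an acyclic map $B$ for which there is no solution, and each value of this map is a point, a real projective plane, or $E$.

(b) Let $n\ge5$ be odd. Let $W$ be a polyhedral model of $S^{n-1}$ with one $(2n-2)$-cell attached along $[\iota,\iota]$, and let $g$ represent the inclusion of $S^{n-1}$. Every nonzero class in $H^{n-1}(W)$ has a nonzero square and a nonzero image under $g^*$. By Lemma 4.1, the problem has a solution for every acyclic $B$, although $T_j(0,\xi)=W$ is not acyclic and $\Sigma$ does not span $E$.
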